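# How Long Is the Long Run of the Simple Genetic Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The time needed by the large-population simple genetic algorithm to reach its steady state is determined in the worst case. There is an absolute constant κ < ln 3.3 such that, whatever the fitness function, crossover, mutation rate and string length, $e^{\kappa r}$ generations suffice once the population size $r$ is large. The same constant bounds every edge of a minimum cost tributary of the fixed point graph. It is given by an explicit variational formula, and two-bit problems show that it is best possible.

**Keywords**

Markov chain, mixing time, fixed point graph, Hilbert metric, large deviations.

## 1. Introduction

Nix and Vose (1992) described the simple genetic algorithm (GA) as a Markov chain. Vose (1995) studied its steady state for large populations by means of the *fixed point graph*, a construction in the tradition of Freidlin and Wentzell (1984). The vertices are the stable fixed points of the infinite-population model, and an edge is weighted by the least cost, in relative entropy, of moving a population along it. Under suitable hypotheses, the steady state concentrates at the root of the cheapest spanning intree, or *tributary*.

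This says where the GA is in the long run, but not how long that takes. Convergence rates have been estimated by Suzuki (1995) and Pendharkar (2007), among others. The standard fitness-independent argument relies on mutation. For strings of length ℓ and mutation rate μ ≤ 1/2, all rows of the transition matrix share mass $(2\mu)^{\ell r}$, so on the order of $\exp\{r\ell\ln(1/(2\mu))\}$ generations suffice. The coefficient of $r$ diverges as strings grow or mutation vanishes.

Some exponential dependence on $r$ is to be expected, because crossover can stabilize several peaks at once. Altland, Fischer, Krug and Szendro (2011) studied the resulting escape times in a two-locus model. For simulated annealing the corresponding exponent is the depth of the landscape, which can be arbitrarily large (Hajek, 1988). Cerf (1998) analyzed GAs in a related limit, with fixed population size and vanishing perturbations. The question considered here is: *How deep can a fitness function make the fixed point graph?*

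The answer is that the depth is bounded by an absolute constant. If $T_r$ is the mixing time at population size $r$, then

$$\sup\ \limsup_{r\to\infty}\ \frac1r\ln T_r=\kappa<\ln 3.3,$$

where the supremum is over all string lengths, positive fitness functions, crossover operators and mutation rates in $(0,1)$. Its value does not change if only two-bit strings are allowed. To my knowledge, even its finiteness was not previously known.

The idea is to steer two arbitrary populations toward each other, measuring their separation in Hilbert's projective metric (Birkhoff, 1957). Proportional selection preserves this metric, so fitness drops out. Mixing at most doubles the distance, and sampling error can reduce a large distance very cheaply. The main work is to find the exact worst-case price of a reduction.

Several ingredients come from other subjects. The invariance of Hilbert's metric under reweighting is a standard tool in nonlinear filtering (Atar & Zeitouni, 1997). The reduction of two distributions with bounded likelihood ratio to two Bernoulli distributions is used in differential privacy (Kairouz, Oh, & Viswanath, 2015). The optimal pairs in Section 3 have clipped likelihood ratios, as in robust testing (Huber, 1965; see Levy, 2009, for relative entropy neighborhoods).

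## 2. The Model and the Constant

This section fixes notation and defines κ.

Let Λ be the simplex of probability vectors on a search space of cardinality $n$, and let $S_r\subset\Lambda$ be the set of populations of size $r$. Given positive fitness values $f_i$, selection is the map $\mathcal F(x)_i=f_ix_i/f^Tx$. Let $M_{i,j}\in\Lambda$ be the distribution of the child of parents $i$ and $j$, and put $M(x,y)=\sum x_iy_jM_{i,j}$. A *two-parent heuristic with floor* $m>0$ is a map

$$\mathcal G(x)=M(\mathcal F(x),\mathcal F(x))$$

for which every component of every $M_{i,j}$ is at least $m$. Note that $n\le 1/m$. The simple GA, with any crossover type and rate, has floor $\min\{\mu,1-\mu\}^\ell$.

The generation following $x$ consists of $r$ independent samples from $\mathcal G(x)$. Let $Q$ be the transition matrix and π the steady-state distribution. The *mixing time* $T_r$ is the least $t$ for which every row of $Q^t$ is within total variation distance 1/4 of π. The largest modulus of an eigenvalue of $Q$ other than 1 is denoted by $\lambda_r$.

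Write $H(y|x)=\sum y_k\ln(y_k/x_k)$. The *cost* of a step from $x$ to $y$ is $\alpha_{x,y}=H(y|\mathcal G(x))$, and the cost of a path is the sum of the costs of its steps. The following facts are standard (Cover & Thomas, 2006). First, $|S_r|\le(r+1)^n$, and for $y\in S_r$,

$$(r+1)^{-n}e^{-r\alpha_{x,y}}\le Q_{x,y}\le e^{-r\alpha_{x,y}}.\tag{1}$$

Second, $H$ is convex and does not increase when a stochastic matrix is applied to both arguments. Third, by Jensen's inequality, every real vector ξ satisfies

$$H(y|x)\ge y^T\xi-\ln\sum x_ke^{\xi_k}.\tag{2}$$

For $a,b\ge0$ define $c(a,b)$ by

$$e^{-c(a,b)}=\min_{\gamma\ge0}\ \frac{e^{a-\gamma}+2+e^{-a+\gamma e^b}}{e^a+2+e^{-a}}.\tag{3}$$

The minimum occurs at $\gamma=\max\{2a-b,0\}/(1+e^b)$. Hence $c$ is continuous, it is positive exactly when $b<2a$, and for $0\le s\le a$,

$$c(a,2s)=\ln(1+\cosh a)-\ln\left(1+e^{(a-s)\tanh s}\cosh s\right).\tag{4}$$

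With $z=1/(1+e^a)$, the fraction in (3) equals

$$(1-z)^2e^{-\gamma}+2z(1-z)+z^2e^{\gamma e^b}.\tag{5}$$

This is nondecreasing in $z$, and strictly increasing if $\gamma>0$. Thus $c$ is nondecreasing in $a$, and strictly increasing where it is positive. Since (5) is at least $e^{-\gamma}$, we also have $c(a,b)\le(2a-b)e^{-b}$ for $b\le2a$.

Now define

$$W(a)=\inf\sum_{t<k}c(a_t,a_{t+1}),\qquad \kappa=\lim_{a\to\infty}W(a),$$

where the infimum is over all finite nonnegative sequences $a=a_0,a_1,\dots,a_k=0$. The limit exists because $W$ is nondecreasing.

**LEMMA 2.1:** *For every $a\ge0$, $W(a)<\kappa<\ln3.3$.*

PROOF: Let $\eta>0$ be the minimum of $c(a+1,b)-c(a,b)$ over $0\le b\le a+1$. A sequence from $a+1$ to 0 has a step with $a_t\ge a+1>a_{t+1}$. Deleting the terms before $a_t$ and replacing $a_t$ by $a$ saves at least η. Hence $W(a)+\eta\le W(a+1)\le\kappa$.

For the second inequality, descend from $7.5+2j$ to 7.5 in steps of 2. For every $j$, this costs at most $\sum_{b=7.5,\,9.5,\dots}(b+4)e^{-b}<0.008$. Continue through

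$$5.7,\quad 4.2,\quad 2.9,\quad 1.9,\quad 1.1,\quad 0.6,\quad 0.3,\quad 0.$$

By (4), these eight steps cost at most 0.0278, 0.0910, 0.2260, 0.3278, 0.3010, 0.1402, 0.0490 and 0.0225. The total is at most $1.1933<\ln3.3$. □

Numerical minimization suggests $\kappa\approx1.185$, so that $e^\kappa\approx3.27$. These approximations are not used below.

## 3. An Inequality for Two Parents

This section proves the inequality responsible for the exact constant. Let

$$B(\theta)=\langle e^{-\theta},2,e^\theta\rangle/(2+2\cosh\theta),$$

indexed by $j=0,1,2$. It is the distribution of the number of parents of a given kind, when that kind is selected with log odds θ. The mean of a distribution $u$ on $\{0,1,2\}$ is written $\bar u$.

Given $\theta_1\le\theta_2$, put $p=B(\theta_1)$, $q=B(\theta_2)$ and $a=(\theta_2-\theta_1)/2$. The geometric mean of the two normalizing constants is

$$Z=4\cosh\tfrac{\theta_1}2\cosh\tfrac{\theta_2}2=2\cosh\tfrac{\theta_1+\theta_2}2+2\cosh a\ \ge\ 2+2\cosh a.$$

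Since $B(\theta)$ has mean $1+\tanh(\theta/2)$,

$$\bar q-\bar p=4\sinh(a)/Z\le2\tanh(a/2).\tag{6}$$

Call a pair of distributions $(u,v)$ *$s$-admissible* if $v_j$ is proportional to $u_je^{L_j}$ for some $L\in[0,4s]^3$. Define

$$C(\theta_1,\theta_2,s)=\min\ \max\{H(u|p),H(v|q)\},$$

where the minimum is over $s$-admissible pairs. Writing $L=4sL'$ exhibits $C$ as the minimum of a continuous function over a fixed compact set, so $C$ is continuous.

**THEOREM 3.1:** *If $0\le s\le a$, then $C(\theta_1,\theta_2,s)\le c(a,2s)$.*

The proof requires four lemmas. In all of them, $0<s<a$, the value $C=C(\theta_1,\theta_2,s)$ is positive, and $(u,v,L)$ is a minimizer.

**LEMMA 3.2:** *The vectors $u,v$ are positive and $H(u|p)=H(v|q)=C$. Put*

$$\xi_j=C-\ln(u_j/p_j),\qquad\zeta_j=C-\ln(v_j/q_j),$$

*so that $u^T\xi=v^T\zeta=0$. Then:*

1. *For some $\lambda>0$, $u_j\xi_j=-\lambda v_j\zeta_j$ for all $j$.*
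2. *If $\xi_j>0$ then $L_j=0$, and if $\xi_j<0$ then $L_j=4s$.*
3. *$\xi_0>0>\xi_2$.*

PROOF: If $u_j=0$, then $v_j=0$. Moving mass δ to $u_j$, with $L$ fixed, changes each entropy by a positive multiple of $\delta\ln\delta$ plus $O(\delta)$. This lowers both, so $u$ and $v$ are positive.

If $H(u|p)<H(v|q)$, moving $v$ slightly toward $q$ with $L$ fixed lowers the maximum. The reverse inequality is excluded in the same way.

Write $u_j\propto e^{A_j}$ and $v_j\propto e^{A_j+L_j}$. Then

$$\frac{\partial H(u|p)}{\partial A_j}=-u_j\xi_j,\qquad\frac{\partial H(v|q)}{\partial A_j}=\frac{\partial H(v|q)}{\partial L_j}=-v_j\zeta_j.$$

By the multiplier rule, some convex combination of the two entropies satisfies the first-order conditions for a minimum over $A\in\mathbb R^3$ and $L\in[0,4s]^3$. Neither ξ nor ζ is the zero vector, because $C>0$. Hence both weights are positive. The conditions in $A$ give part 1, and those in $L$ give part 2.

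By part 1, the number

$$\Delta_j=\xi_j-\zeta_j=L_j-2aj+\text{constant}\tag{7}$$

has the sign of $\xi_j$. By part 2, $\Delta_j>0$ implies $\Delta_i>\Delta_j$ for $i<j$, and $\Delta_j<0$ implies $\Delta_i<\Delta_j$ for $i>j$. Since ξ is nonzero and $u^T\xi=0$, both signs occur. Part 3 follows. □

It follows from Lemma 3.2 that

$$|\xi_2\zeta_j|=e^{4s}\,\xi_j\zeta_2\qquad\text{whenever }\xi_j>0.\tag{8}$$

**LEMMA 3.3:** *If $\xi_1=0$, then $C\le c(a,2s)$.*

PROOF: Let $\phi(z)=1-e^{-z}$ and $\psi(z)=e^z-1$. The identities $\sum p_je^{-\xi_j}=\sum q_je^{-\zeta_j}=e^{-C}$ become

$$p_0\phi(\xi_0)=\phi(C)+p_2\psi(|\xi_2|),\qquad q_2\phi(\zeta_2)=\phi(C)+q_0\psi(|\zeta_0|).$$

As functions of $\ln z$, $\ln\phi$ is concave and $\ln\psi$ is convex, their derivatives being $z/(e^z-1)$ and $z/(1-e^{-z})$. Take the geometric mean of the two equations, apply the Cauchy–Schwarz inequality on the right, and use (8). With $\gamma=\sqrt{\xi_0\zeta_2}$, the result is

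$$\sqrt{p_0q_2}\ \phi(\gamma)\ \ge\ \phi(C)+\sqrt{p_2q_0}\ \psi(\gamma e^{2s}).$$

The square roots equal $e^a/Z$ and $e^{-a}/Z$. Therefore

$$(2+2\cosh a)\,\phi(C)\le e^a\phi(\gamma)-e^{-a}\psi(\gamma e^{2s})\le(2+2\cosh a)\,\phi(c(a,2s)),$$

where the last inequality is (3). □

The next two lemmas treat the case $\xi_1>0$. They use the notation

$$U=u_2|\xi_2|,\qquad V=v_2\zeta_2,\qquad D_u=\bar u-\bar p,\qquad D_v=\bar q-\bar v.$$

**LEMMA 3.4:** *If $\xi_1>0$, then $D_u$ and $D_v$ are positive, and*

$$\bar v-\bar u>\frac{2\sinh2s}{a-s}\sqrt{UV}.$$

PROOF: Here $L=\langle0,0,4s\rangle$, so $\zeta_0/\xi_0=\zeta_1/\xi_1<0$. Since $\Delta_0>\Delta_1>0$, it follows that $\xi_j$ decreases with $j$ and $\zeta_j$ increases. Thus $u_j/p_j$ increases and $v_j/q_j$ decreases, which gives $D_u,D_v>0$.

Let $w=u_1/(u_0+u_1)=v_1/(v_0+v_1)$. From $u^T\xi=v^T\zeta=0$ and (7),

$$\begin{aligned}\frac U{u_2(1-u_2)}+\frac V{v_2(1-v_2)}&=(1-w)\Delta_0+w\Delta_1-\Delta_2\\&=4(a-s)-2aw\\&<2(a-s)(2-w).\end{aligned}$$

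Put $\Gamma=\sqrt{u_2(1-u_2)v_2(1-v_2)}$. The inequality of arithmetic and geometric means gives $\sqrt{UV}<\Gamma(a-s)(2-w)$. On the other hand, $v_2(1-u_2)=e^{4s}u_2(1-v_2)$, so

$$\bar v-\bar u=(2-w)(v_2-u_2)=2\Gamma(2-w)\sinh2s.\qquad\square$$

**LEMMA 3.5:** *If $\xi_1>0$, there are smooth functions $I_u,I_v$ such that*

$$C(\theta_1',\theta_2',s')\ge\min\{I_u(\theta_1',x),\,I_v(\theta_2',y)\}$$

*whenever $s'=s+(x+y)/4\ge0$. At $(\theta_1,0)$ and $(\theta_2,0)$ respectively, both have value $C$, and their gradients are $(-D_u,-U)$ and $(D_v,-V)$.*

PROOF: Let $\xi^x=\langle\xi_0,\xi_1,e^x\xi_2\rangle$ and $\zeta^y=\langle e^y\zeta_0,e^y\zeta_1,\zeta_2\rangle$, and define

$$I_u(\theta,x)=-\ln\sum B(\theta)_je^{-\xi^x_j},\qquad I_v(\theta,y)=-\ln\sum B(\theta)_je^{-\zeta^y_j}.$$

The values and gradients follow from $p_je^{-\xi_j}=e^{-C}u_j$ and $q_je^{-\zeta_j}=e^{-C}v_j$.

Let $(u',v')$ be $s'$-admissible. If $u'^T\xi^x$ and $v'^T\zeta^y$ were both positive, then

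$$\sum_{j<2}u'_j\xi_j>e^xu'_2|\xi_2|,\qquad v'_2\zeta_2>e^y\sum_{j<2}v'_j|\zeta_j|.$$

Multiplying these and using (8) would give $\sum_{j<2}\xi_j(u'_jv'_2-e^{4s'}u'_2v'_j)>0$. But admissibility makes every term nonpositive. Hence $u'^T\xi^x\le0$ or $v'^T\zeta^y\le0$. By (2), either $H(u'|B(\theta_1'))\ge I_u(\theta_1',x)$ or $H(v'|B(\theta_2'))\ge I_v(\theta_2',y)$. □

PROOF OF THEOREM 3.1: If $s=a$, the pair $(p,q)$ is admissible and both sides vanish. The case $s=0$ follows from the others by continuity. Suppose, then, that the theorem fails at some $(a_1,s_1)$ with $0<s_1<a_1$.

Define $s_0>s_1$ by $\cosh s_0=e^{(a_1-s_1)\tanh s_1}\cosh s_1$, and consider the curve

$$a(s)=s+\frac{\ln\cosh s_0-\ln\cosh s}{\tanh s},\qquad s_1\le s\le s_0.$$

It joins $(a_1,s_1)$ to $(s_0,s_0)$. Differentiation and (4) show that along it,

$$\frac{da}{ds}=-\frac{2(a-s)}{\sinh2s},\qquad c(a,2s)=\ln(1+\cosh a)-\ln(1+\cosh s_0).$$

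The excess

$$E(\theta,s)=C(\theta-a(s),\theta+a(s),s)-c(a(s),2s)$$

is continuous, is positive somewhere, and vanishes for $s=s_0$. Taking $u=v=q$ shows that $C\le H(q|p)$, which tends to 0 uniformly in $s$ as $|\theta|\to\infty$. Hence $E$ attains a positive maximum at a point with $s<s_0$.

At this point $\xi_1\ne0$, by Lemma 3.3. Replacing θ by $-\theta$, reversing the indices and exchanging $u$ with $v$ preserves $E$ and changes the sign of $\xi_1$. We may therefore assume $\xi_1>0$.

Move along the curve so that $a$ decreases at unit speed. Then $c$ decreases at rate $\tanh(a/2)$, and $4s$ increases at rate $2\sinh(2s)/(a-s)$. If $D_u/U\le D_v/V$, realize the motion by raising $\theta_1$ at speed 2. Otherwise lower $\theta_2$ at speed 2. In Lemma 3.5, divide the change in $4s$ between $x$ and $y$, allowing either to be negative, so that $I_u$ and $I_v$ initially decrease at a common rate ν. The gradients give

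$$\nu\left(\frac1U+\frac1V\right)=2\min\left\{\frac{D_u}U,\frac{D_v}V\right\}+\frac{2\sinh2s}{a-s}.$$

The first term on the right is at most $2\sqrt{D_uD_v/(UV)}\le(D_u+D_v)/\sqrt{UV}$. The second is less than $(\bar v-\bar u)/\sqrt{UV}$, by Lemma 3.4. Using (6),

$$\nu\left(\frac1U+\frac1V\right)<\frac{\bar q-\bar p}{\sqrt{UV}}\le\tanh(a/2)\left(\frac1U+\frac1V\right).$$

Thus the lower bound for $C$, which is exact at the starting point, falls more slowly than $c$. The excess rises above its maximum, a contradiction. □

## 4. The Upper Bound

This section applies Theorem 3.1 to populations. Hilbert's distance between positive vectors of Λ is

$$d(x,y)=\max_k\ln(y_k/x_k)-\min_k\ln(y_k/x_k).$$

Selection multiplies all the ratios $y_k/x_k$ by one number, so $d(\mathcal F(x),\mathcal F(y))=d(x,y)$. Throughout, $\mathcal G$ is a two-parent heuristic with floor $m$, and $\Lambda_m$ is the set of points of Λ whose components are all at least $m$.

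**LEMMA 4.1:** *Let $x,y$ be positive, let $d(x,y)\le2a$, and let $b\ge0$. There exist $x',y'\in\Lambda_m$ such that*

$$d(x',y')\le2b,\qquad\alpha_{x,x'}\le c(a,b),\qquad\alpha_{y,y'}\le c(a,b).$$

PROOF: If $x=y$, take $x'=y'=\mathcal G(x)$. Otherwise we may assume $d(x,y)=2a$, since $c$ is nondecreasing in $a$. The line through $\mathcal F(x)$ and $\mathcal F(y)$ meets the boundary of Λ in two points $z,z'$. Write

$$\mathcal F(x)=(1-t_1)z+t_1z',\qquad\mathcal F(y)=(1-t_2)z+t_2z',\qquad0<t_1<t_2<1.$$

The ratios $\mathcal F(y)_k/\mathcal F(x)_k$ lie between $(1-t_2)/(1-t_1)$ and $t_2/t_1$. Both extremes occur, because each of $z,z'$ has a zero component. Hence the numbers $\theta_i=\ln(t_i/(1-t_i))$ differ by $2a$.

Let $N$ be the matrix with columns

$$M(z,z),\qquad\tfrac12\big(M(z,z')+M(z',z)\big),\qquad M(z',z').$$

These lie in $\Lambda_m$. By bilinearity, $\mathcal G(x)=NB(\theta_1)$ and $\mathcal G(y)=NB(\theta_2)$. Take a minimizing pair $(u,v)$ in Theorem 3.1 with $s=\min\{a,b/2\}$, and put $x'=Nu$ and $y'=Nv$. Applying $N$ does not increase relative entropy, which bounds the costs. Each $y'_k/x'_k$ is a weighted average of the ratios $v_j/u_j$, so $d(x',y')\le4s\le2b$. □

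**THEOREM 4.2:** *There exist an integer $k$ and a number $\kappa_m<\kappa$, depending only on $m$, with the following property. From any two points of Λ there are paths of length $k$ to a common endpoint, each costing at most $\kappa_m$. After their initial points, the paths lie in $\Lambda_m$.*

PROOF: By Lemma 2.1, choose a sequence $\ln(1/m)=a_1,\dots,a_k=0$ with $\kappa_m=\sum c(a_t,a_{t+1})<\kappa$. The steps from $x$ to $\mathcal G(x)$ and from $y$ to $\mathcal G(y)$ cost nothing, and $d(\mathcal G(x),\mathcal G(y))\le2a_1$. Now apply Lemma 4.1 repeatedly. □

**THEOREM 4.3:** *There exists $r_0$, depending only on $m$, such that for $r\ge r_0$,*

$$T_r\le e^{\kappa r}\qquad\text{and}\qquad1-\lambda_r\ge e^{-\kappa r}.$$

PROOF: Given $x,y\in S_r$, take the paths of Theorem 4.2. Round their noninitial points to $S_r$, changing each component by at most $1/r$, and use the same rounding $z$ for the common endpoint.

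If the components of a point change by factors between $1/\beta$ and β, those of its image under $\mathcal G$ change by factors between $\beta^{-4}$ and $\beta^4$, whatever the fitness. Moreover, $H$ is Lipschitz on $\Lambda_{m/2}\times\Lambda_{m/2}$. For $r\ge2/m$, rounding therefore changes the costs by $O(1/r)$. By (1),

$$\min\{Q^k_{x,z},Q^k_{y,z}\}\ge\delta_r=\exp\{-r\kappa_m-O(\ln r)\},\tag{9}$$

with constants depending only on $m$.

Any two rows of $Q^k$ thus share mass $\delta_r$, so $Q^k$ contracts total variation distance by the factor $1-\delta_r$. It follows that $T_r\le k\lceil2/\delta_r\rceil$ and $\lambda_r^k\le1-\delta_r$. The latter gives $1-\lambda_r\ge\delta_r/k$. Since $\kappa_m<\kappa$, the theorem follows. □

No assumption has been made about the orbits of $\mathcal G$. The estimate (9) remains valid if the fitness function changes from one generation to the next in any prescribed way.

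A statement about the fixed point graph does need an assumption. Call $\mathcal G$ *draining* if it has finitely many stable fixed points and, from every point of Λ, there are paths of arbitrarily small cost ending at one of them.

Heuristics that are normal in the sense of Vose (1995) are draining. A normal heuristic has convergent orbits, finitely many fixed points, all hyperbolic, and a strictly increasing Lyapunov function. Among the fixed points reachable from a given point at arbitrarily small cost, take one with the largest Lyapunov value. If it were unstable, arbitrarily close points of its unstable manifold would lead to a fixed point with a larger value.

Let $\rho_{i,j}$ be the infimum of the costs of paths from the $i$th stable fixed point to the $j$th. For $i\ne j$, this is the weight of the edge $i\to j$ in the fixed point graph.

**COROLLARY 4.4:** *If $\mathcal G$ is draining, every edge of a minimum cost tributary has weight less than κ.*

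PROOF: Let $i\to j$ be such an edge, let $o$ be the root, and let $X$ be the subtree rooted at $i$. By Theorem 4.2 and the draining property, some vertex $l$ satisfies $\rho_{i,l}<\kappa$ and $\rho_{o,l}<\kappa$.

If $l\notin X$, replacing $i\to j$ by $i\to l$ yields a tributary. If $l\in X$, replacing $i\to j$ by $o\to l$ yields a tributary rooted at $i$. In either case, minimality gives $\rho_{i,j}<\kappa$. □

A cruder argument covers other selection schemes.

**PROPOSITION 4.5:** *Let $\mathcal G':\Lambda\to\Lambda_m$ be any heuristic satisfying $d(\mathcal G'(x),\mathcal G'(y))\le J\,d(x,y)$ for positive $x,y$, where $J>0$. Then $T_r\le e^{4Jr}$ for all $r\ge r_0(m,J)$.*

PROOF: Suppose $d(x,y)\le2(b+1)$. With $z=1/(1+e^b)$, put

$$x'=(1-z)\mathcal G'(x)+z\mathcal G'(y),\qquad y'=z\mathcal G'(x)+(1-z)\mathcal G'(y).$$

Then $d(x',y')\le2b$. Since $H$ is convex and $H\le d$, each step costs at most $2J(b+1)z$. Descending through the integers costs at most $2J\sum_{b\ge0}(b+1)/(1+e^b)<4J$. The proofs of Theorems 4.2 and 4.3 now apply, with the Lipschitz hypothesis controlling the rounding. □

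If each parent is chosen by a tournament of size $t$, drawn with replacement, the heuristic is a homogeneous polynomial of degree $2t$ with nonnegative coefficients. Proposition 4.5 then applies with $J=2t$.

## 5. Sharpness

This section shows that κ cannot be lowered.

For $0<\varepsilon<1$, a *twin-needle GA with parameter ε* is a simple GA, with mask-based crossover and positive bitwise mutation, such that:

- The strings $0^\ell$ and $1^\ell$ have fitness 1, and all others have fitness ε.
- With probability at least $1-\varepsilon$, a child takes at least one bit from each parent and no bit is mutated.

One-point crossover at rate 1 qualifies for every $\ell\ge2$, provided $\mu\le\varepsilon/\ell$. Uniform crossover at rate 1 qualifies if $2^{1-\ell}+\ell\mu\le\varepsilon$.

Let $h(x)\in[-\infty,\infty]$ be the log odds that a parent selected from $x$ is $0^\ell$.

**LEMMA 5.1:** *Given $A,\eta>0$, the following holds for all sufficiently small ε. If $a,b\in[0,A]$, $h(x)\ge a$ and $h(y)\le b$, then $\alpha_{x,y}\ge c(a,b)-\eta$.*

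PROOF: Let γ be the minimizer in (3), and note that $\gamma e^b\le2A$. Define ξ to be $-\gamma$ at $0^\ell$ and $\gamma e^bf_k$ at every other string $k$. The condition $h(y)\le b$ gives $y^T\xi\ge0$.

Outside an event of probability at most ε, a child is $0^\ell$ if both parents are $0^\ell$, and it differs from $1^\ell$ if either parent is $0^\ell$. Let $z\le1/(1+e^a)$ be the probability that a parent differs from $0^\ell$. By the monotonicity of (5),

$$\begin{aligned}\sum\mathcal G(x)_ke^{\xi_k}&\le e^{2A\varepsilon}\left\{(1-z)^2e^{-\gamma}+2z(1-z)+z^2e^{\gamma e^b}\right\}+\varepsilon e^{2A}\\&\le e^{2A\varepsilon}e^{-c(a,b)}+\varepsilon e^{2A}.\end{aligned}$$

Since $c$ is bounded on $[0,A]^2$, the lemma follows from (2). □

**LEMMA 5.2:** *Given $\eta>0$, there exist $A$ and $K$ such that the following holds for all sufficiently small ε. Every path from $\{h\ge A\}$ to $\{h\le0\}$ contains a segment of at most $K$ steps whose cost is at least $\kappa-\eta$.*

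PROOF: Choose $A>\delta>0$ with $W(A)-c(\delta,0)\ge\kappa-\eta/2$. For $a,b\in[\delta,A]$ with $b\le3a/2$, the value $c(a,b)$ is bounded away from zero. A sequence in $[\delta,A]$ can have only boundedly many consecutive steps with $b>3a/2$. Hence there is a $K$ such that the sum of $c$ over any $K$ consecutive steps in $[\delta,A]$ is at least κ.

Stop the given path when it first enters $\{h\le\delta\}$, and discard what precedes its last visit to $\{h\ge A\}$. Call the remaining points $x_t$, and let $a_t$ be $h(x_t)$ truncated to $[\delta,A]$. Each step satisfies $h(x_t)\ge a_t$ and $h(x_{t+1})\le a_{t+1}$.

If there are at most $K$ steps, the sum of the $c(a_t,a_{t+1})$ is at least $W(A)-c(\delta,0)$. Otherwise the sum over the first $K$ steps is at least κ. Apply Lemma 5.1 with $\eta/(2K)$ in place of η. □

**THEOREM 5.3:** *Given $\eta>0$, every twin-needle GA with sufficiently small ε satisfies*

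$$\liminf_{r\to\infty}\frac1r\ln T_r\ge\kappa-\eta,\qquad\liminf_{r\to\infty}\frac1r\ln\frac1{1-\lambda_r}\ge\kappa-\eta.$$

*For two-bit strings and one-point crossover at rate 1, the heuristic is draining, its fixed point graph has two vertices, and both edges have weight at least $\kappa-\eta$.*

PROOF: By (1), the probability that the $K$ steps following any given time cost at least $\kappa-\eta$ is at most

$$P_r=(r+1)^{nK}e^{-r(\kappa-\eta)}.$$

Start from the population $x$ consisting entirely of $0^\ell$. By Lemma 5.2, the chain reaches $\{h\le0\}$ within $t$ generations with probability at most $tP_r$. Complementing all bits preserves the chain and maps $\{h>0\}$ to a disjoint set, so $\pi\{h\le0\}\ge1/2$. Hence $T_r\ge1/(4P_r)$.

Let $m_{x,y}$ be the mean time to reach $y$ from $x$, with $m_{x,x}=0$. For a finite ergodic chain, Kemeny's constant satisfies

$$\sum_y\pi_ym_{x,y}=\sum_{\lambda\ne1}\frac1{1-\lambda},$$

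where eigenvalues are counted with multiplicity (Levene & Loizou, 2002). The mean time to reach $\{h\le0\}$ is at least $1/(4P_r)$, so the left side is at least $1/(8P_r)$. The right side is at most $(r+1)^n/(1-\lambda_r)$. This proves the second inequality.

In the two-bit case, $\mathcal G$ maps Λ into the product distributions. Code the bits as $\pm1$, let $y_1,y_2$ be their means, and put $g=(1-\varepsilon)/(1+\varepsilon)$. On product distributions, $\mathcal G$ acts by

$$y_1\mapsto(1-2\mu)\frac{y_1+gy_2}{1+gy_1y_2},\qquad y_2\mapsto(1-2\mu)\frac{y_2+gy_1}{1+gy_1y_2}.$$

The difference $y_1-y_2$ is multiplied by a factor in $(0,1-2\mu]$. On the diagonal the map is the increasing function $y\mapsto\beta y/(1+gy^2)$, where $\beta=(1-2\mu)(1+g)\in(1,2)$. The fixed points are therefore 0, which is unstable, and $\pm\sqrt{(\beta-1)/g}$, which are stable.

Every orbit approaches the diagonal and can be moved onto a nonzero point of it at arbitrarily small cost. From there it converges to a stable fixed point, so $\mathcal G$ is draining. As $\varepsilon\to0$, the stable fixed points tend to the pure populations of 00 and 11. Lemma 5.2 and symmetry now bound both edge weights. □

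The constant is also a threshold for growing populations. A time-inhomogeneous chain is *weakly ergodic* if, for every starting time, the distributions arising from any two starting states approach each other in total variation.

**COROLLARY 5.4:** *Let generation $t\ge2$ have size $r_t=\lceil\sigma\ln t\rceil$, where $\sigma>0$. The chain is weakly ergodic for every two-parent heuristic if and only if $\sigma\le1/\kappa$.*

PROOF: Suppose $\sigma\kappa\le1$, and divide time into blocks of length $k$. Since $\sigma\kappa_m<1$, (9) shows that a block of constant population size, starting at a large time $t$, contracts total variation by a factor of at most $1-1/t$. The blocks in which the size changes are geometrically spaced. The sum of $1/t$ over the other blocks therefore diverges, and the product of the factors is zero.

Suppose $\sigma\kappa>1$. Choose η with $\sigma(\kappa-\eta)>1$, and take a twin-needle GA satisfying Lemma 5.2. The $K$ steps after time $t$ cost at least $\kappa-\eta$ with probability at most $(r_{t+K}+1)^{nK}t^{-\sigma(\kappa-\eta)}$, which is summable. A run started late enough from the pure population of $0^\ell$ thus stays in $\{h>0\}$ forever with probability at least 3/4. The complementary run stays in a disjoint set with the same probability. □

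## 6. Conclusion

One constant, $\kappa<\ln3.3$, governs the worst case of the large-population simple GA:

- The mixing time and the reciprocal of the spectral gap are at most $e^{\kappa r}$.
- For draining heuristics, normal ones included, every edge of a minimum cost tributary has weight less than κ.
- A population growing like $(\ln t)/\kappa$ forgets its initial state on every problem.

In each statement, two-bit problems show that κ cannot be replaced by a smaller number. Longer strings may bring many more fixed points, but they do not raise the worst-case exponent.

The results are asymptotic in the population size. The threshold $r_0$ does not depend on fitness, but the one obtained here exceeds $\mu^{-\ell}$. The extremal examples have small mutation rates and crossover rates at or near 1. The exact constants for a prescribed crossover rate below 1, and for tournament selection, remain open.

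## References

Altland, A., Fischer, A., Krug, J., & Szendro, I. G. (2011). Rare events in population genetics: Stochastic tunneling in a two-locus model with recombination. *Physical Review Letters*, *106*, 088101.

Atar, R., & Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *33*, 697–725.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, *85*, 219–227.

Cerf, R. (1998). Asymptotic convergence of genetic algorithms. *Advances in Applied Probability*, *30*, 521–550.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Hoboken, NJ: Wiley.

Freidlin, M. I., & Wentzell, A. D. (1984). *Random perturbations of dynamical systems.* New York: Springer.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, *13*, 311–329.

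Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*, *36*, 1753–1758.

Kairouz, P., Oh, S., & Viswanath, P. (2015). The composition theorem for differential privacy. *Proceedings of the 32nd International Conference on Machine Learning*, 1376–1385.

Levene, M., & Loizou, G. (2002). Kemeny's constant and the random surfer. *American Mathematical Monthly*, *109*, 741–745.

Levy, B. C. (2009). Robust hypothesis testing with a relative entropy tolerance. *IEEE Transactions on Information Theory*, *55*, 413–421.

Nix, A., & Vose, M. D. (1992). Modeling genetic algorithms with Markov chains. *Annals of Mathematics and Artificial Intelligence*, *5*, 79–88.

Pendharkar, P. C. (2007). The second largest eigenvalue upper bound for the canonical genetic algorithms. *International Journal of Knowledge-Based and Intelligent Engineering Systems*, *11*, 193–198.

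Suzuki, J. (1995). A Markov chain analysis on simple genetic algorithms. *IEEE Transactions on Systems, Man, and Cybernetics*, *25*, 655–659.

Vose, M. D. (1995). Modeling simple genetic algorithms. *Evolutionary Computation*, *3*(4), 453–472.
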